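# Safe Stabilizing Linear Feedback: A Short Proof Without Normal Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mestres, Mousavi, Ong, and Ames recently determined when a linear state feedback can stabilize a linear system while satisfying a family of high-order control barrier function (HOCBF) constraints at every state. Their theorem covers affine safety constraints with well-defined relative degrees, linear class-$\mathcal K$ functions, and no input bounds. Its proof transforms the state and the input to put the system in a normal form. In this paper, we prove the whole theorem without that construction. We first write each HOCBF constraint as a polynomial identity in the closed-loop matrix. Then, by applying this identity to an eigenvector, we show that every unstable mode lies in one subspace that does not depend on the gain. The proof is self-contained and uses only polynomial division and elementary linear algebra. We illustrate it in a three-state example.

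## I. Introduction

Control barrier functions (CBFs) [1] and their high-order version [2] turn safety requirements on the state into inequalities on the input. However, a controller can satisfy these inequalities and still leave the closed loop unstable [3]–[5]. For linear systems, affine constraints, and linear class-$\mathcal K$ functions, the main theorem of [6] gives necessary and sufficient conditions for a linear feedback to be stabilizing and to satisfy the inequalities globally. The decisive condition is stabilizability of a reduced system, the *CBF internal dynamics*.

Although the statement is simple, the proof in [6], which is the only one we know in this generality, needs a long preparation. It first shows that the auxiliary HOCBF functions are linearly independent, by means of [7, Lemma 5.1.1] and a transformation from [3]. It then completes them to state coordinates, introduces virtual inputs, and derives the transformed dynamics. Stability is finally read from a block triangular matrix.

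Here we replace these steps with an eigenvector argument, whose ingredients have precedents. The closest is [5, Corollary 3], which shows that unstable eigenvectors of an active safety-filter mode are tangent to the active constraints, for relative degree one and a common slope. A related computation for a single constraint appears in the study of unbounded trajectories in [4]. A single constraint of full relative degree is treated in companion coordinates in [8, Propositions 1 and 2]. Our formula (7) for powers of the closed-loop matrix goes back to Falb and Wolovich [9]. Confining unstable modes to an unobservable subspace is the principle behind output stabilization [10, Chapter 4], and similar ideas are used for invariant polyhedra in [11].

This paper makes two contributions. First, we give a short direct argument that reduces stability of any safe linear feedback to stability on a fixed subspace, for any number of constraints and any relative degrees (Lemma 2). Second, we deduce [6, Theorem 5] in full, including dependent constraint normals and both forms of the stabilizability condition (Theorem 3). The theorem itself and the elementary safety step (Proposition 1) are due to [6]. We reprove that step, so no proof below relies on a cited result.¹

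¹ *Notation:* We write $[p]=\{1,\dots,p\}$, and semicolons separate the rows of a matrix. A real matrix or linear operator is *Hurwitz* if all its complex eigenvalues have negative real part. A pair $(F,G)$ is *stabilizable* if $F-GH$ is Hurwitz for some real $H$. The restriction of $M$ to an invariant subspace $\mathcal V$ is $M|_{\mathcal V}$. Empty matrices are allowed: a $0\times0$ matrix is Hurwitz, and if $G$ has no columns, then $(F,G)$ is stabilizable exactly when $F$ is Hurwitz.

## II. Background

Consider the linear system

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$

with safety constraints $h_i(x)=c_i^\top x+d_i\ge0$ for $i\in[\bar p]$. Each $h_i$ is assumed to have a relative degree $r_i\geq 1$, meaning that

$$c_i^\top A^jB=0\quad(0\le j\le r_i-2),\qquad \ell_i^\top:=c_i^\top A^{r_i-1}B\neq0.\tag{2}$$

Given slopes $\alpha_{i,1},\dots,\alpha_{i,r_i}>0$, define the polynomials

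$$\phi_{i,j}(s)=\prod_{l=1}^{j}(s+\alpha_{i,l})\quad(0\le j\le r_i),$$

with $\phi_{i,0}=1$. Let $\phi_i=\phi_{i,r_i}$ and $\alpha_i=\phi_i(0)>0$. As in [6], the HOCBF constraints are

$$c_i^\top\phi_i(A)x+\ell_i^\top u+\alpha_id_i\ge0,\qquad i\in[\bar p].\tag{3}$$

We call a gain $K\in\mathbb R^{m\times n}$ *safe* if $u=-Kx$ satisfies (3) for all $x\in\mathbb R^n$. We call it *stabilizing* if it makes the origin globally exponentially stable, that is, if $A-BK$ is Hurwitz.

**Problem 1.** Decide whether a safe and stabilizing gain exists, and describe all such gains.

## III. Linear Gains Satisfying the HOCBF Constraints

We begin with safety alone. Order the constraints so that $\ell_1,\dots,\ell_p$ are a basis for the span of $\ell_1,\dots,\ell_{\bar p}$, and define

$$L=[\ell_1\ \cdots\ \ell_p],\qquad \tilde C=[c_1^\top\phi_1(A);\dots;c_p^\top\phi_p(A)],\qquad K_0=L(L^\top L)^{-1}\tilde C.$$

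Let the columns of $L_\perp\in\mathbb R^{m\times(m-p)}$ be a basis of $\ker L^\top$. The next result merges [6, Propositions 2 and 3] and follows their reasoning.

**Proposition 1** *(Safe gains).* A safe gain exists if and only if $d_i\ge0$ for all $i\in[\bar p]$ and $\ell_i^\top K_0=c_i^\top\phi_i(A)$ for all $i>p$. In that case, the safe gains are exactly the matrices $K_0+L_\perp\tilde K$ with $\tilde K\in\mathbb R^{(m-p)\times n}$.

*Proof.* An affine function is nonnegative on $\mathbb R^n$ exactly when it is a nonnegative constant. Hence $K$ is safe if and only if, for all $i\in[\bar p]$, we have $d_i\ge0$ and

$$\ell_i^\top K=c_i^\top\phi_i(A).\tag{4}$$

The first $p$ of these equations read $L^\top(K-K_0)=0$, that is, $K=K_0+L_\perp\tilde K$ for some $\tilde K$. Every $\ell_i$ lies in the range of $L$, so for such $K$ the remaining equations read $\ell_i^\top K_0=c_i^\top\phi_i(A)$. ∎

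## IV. Safe and Stabilizing Gains

We now add the stability requirement. We first locate the unstable modes that a safe gain can have, and then solve Problem 1.

### A. Location of the unstable modes

Consider the subspace

$$\mathcal V=\{x\in\mathbb R^n:\ c_i^\top\phi_{i,j}(A)x=0\ \text{ for all } i\in[p],\ 0\le j<r_i\},\tag{5}$$

which does not depend on the gain. The following lemma takes the place of the normal form.

**Lemma 2** *(Stability is decided on $\mathcal V$).* Suppose that $K$ satisfies (4) for all $i\in[p]$, and let $M=A-BK$. Then

$$c_i^\top\phi_i(M)=0,\qquad i\in[p].\tag{6}$$

Moreover, $M\mathcal V\subseteq\mathcal V$, and $M$ is Hurwitz if and only if $M|_{\mathcal V}$ is Hurwitz.

*Proof.* Multiplying $c_i^\top$ repeatedly by $M$ and using (2) gives

$$c_i^\top M^j=c_i^\top A^j\quad(0\le j<r_i),\qquad c_i^\top M^{r_i}=c_i^\top A^{r_i}-\ell_i^\top K.\tag{7}$$

Since $\phi_i$ is monic of degree $r_i$, we get $c_i^\top\phi_i(M)=c_i^\top\phi_i(A)-\ell_i^\top K=0$, which is (6).

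Every real polynomial is a multiple of $\phi_i$ plus a linear combination of $\phi_{i,0},\dots,\phi_{i,r_i-1}$. Therefore, by (6) and (7),

$$\mathcal V=\{x\in\mathbb R^n:\ c_i^\top q(M)x=0\ \text{ for all } i\in[p],\ q\in\mathbb R[s]\}.\tag{8}$$

Replacing $q(s)$ by $sq(s)$ shows that $M\mathcal V\subseteq\mathcal V$. In particular, every eigenvalue of $M|_{\mathcal V}$ is an eigenvalue of $M$.

Conversely, let $Mv=\lambda v$ with $0\ne v\in\mathbb C^n$ and $\operatorname{Re}\lambda\ge0$. By (6), $\phi_i(\lambda)\,c_i^\top v=0$ for $i\in[p]$. The roots of $\phi_i$ are negative, so $c_i^\top v=0$. Hence $c_i^\top q(M)v=q(\lambda)\,c_i^\top v=0$ for every $q$. By (8), the real and imaginary parts of $v$ lie in $\mathcal V$, so $\lambda$ is an eigenvalue of $M|_{\mathcal V}$. ∎

By (8), $\mathcal V$ is the unobservable subspace of the closed loop with outputs $c_i^\top x$, $i\in[p]$. Lemma 2 thus says that a safe gain hides every unstable mode from these outputs. Its proof uses neither the independence of the normals $\ell_i$ nor that of the equations in (5).

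### B. Conditions for safe stabilization

Let $T_\eta$ be any matrix whose columns are a basis of $\mathcal V$, and set

$$R=T_\eta(T_\eta^\top T_\eta)^{-1},\qquad \Gamma_\eta=T_\eta^\top(A-BK_0)R.$$

These are the matrices $T_\eta$ and $\Gamma_\eta$ of [6], where $\mathcal V$ is written $\ker T_\psi^\top$ and $T_\eta^\top(A-BK_0)$ is written $\hat A$.

**Theorem 3** *(Safe stabilizability, [6, Theorem 5]).* Consider system (1) with constraints of relative degrees as in (2), positive slopes, and normals ordered as in Section III. A safe and stabilizing gain exists if and only if:

1. $d_i\ge0$ for all $i\in[\bar p]$;
2. $c_i^\top\phi_i(A)-\ell_i^\top K_0=0$ for all $i\in[\bar p]\setminus[p]$;
3. $(\Gamma_\eta,\,T_\eta^\top BL_\perp)$ is stabilizable.

Condition 3 is equivalent to stabilizability of $(A-BK_0,\,BL_\perp)$. When the three conditions hold, the safe and stabilizing gains form the set

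$$\{K=K_0+L_\perp\tilde K:\ \tilde K\in\mathbb R^{(m-p)\times n},\ A-BK\text{ is Hurwitz}\}.\tag{9}$$

*Proof.* By Proposition 1, conditions 1 and 2 are necessary, and under them the safe and stabilizing gains form the set (9). It remains to show that (9) being nonempty is equivalent to stabilizability of each of the two pairs.

For $K=K_0+L_\perp\tilde K$, the closed-loop matrix is

$$M=(A-BK_0)-BL_\perp\tilde K.$$

So, by definition, (9) is nonempty if and only if $(A-BK_0,BL_\perp)$ is stabilizable.

Every such $K$ satisfies (4) for $i\in[p]$. By Lemma 2, $M$ is Hurwitz if and only if $M|_{\mathcal V}$ is. The columns of $R$ are a basis of $\mathcal V$ and $T_\eta^\top R=I$, so the matrix of $M|_{\mathcal V}$ in this basis is

$$T_\eta^\top MR=\Gamma_\eta-(T_\eta^\top BL_\perp)(\tilde KR).$$

The product $\tilde KR$ takes every value $H\in\mathbb R^{(m-p)\times\dim\mathcal V}$, as the choice $\tilde K=HT_\eta^\top$ shows. Hence (9) is nonempty if and only if $(\Gamma_\eta,T_\eta^\top BL_\perp)$ is stabilizable. ∎

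Theorem 3 solves Problem 1, and its proof is constructive. Under conditions 1 and 2, any $H$ that stabilizes the pair in condition 3 yields the safe and stabilizing gain $K_0+L_\perp HT_\eta^\top$. The cases $p=m$ and $\mathcal V=\{0\}$ need no separate treatment.

**Remark 1** *(Size of the reduced pair).* In [6], $T_\eta$ has $n-r$ columns, where $r=\sum_{i=1}^pr_i$. Our proof does not need this count, but it can be checked directly. A linear dependence among the $r$ equations in (5) gives

$$\sum_{i=1}^pc_i^\top q_i(A)=0,$$

with $\deg q_i<r_i$ and the $q_i$ not all zero. This relation persists when all the $q_i$ are multiplied by $s$. Do so until some $q_i$ first has degree $r_i-1$. Multiplying on the right by $B$ and using (2) then gives $\sum_{i=1}^pa_i\ell_i^\top=0$, where $a_i$ is the coefficient of $s^{r_i-1}$ in $q_i$. This contradicts the independence of $\ell_1,\dots,\ell_p$, so $\dim\mathcal V=n-r$. •

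**Remark 2** *(Role of the slopes).* The equations in (5) are equivalent to $c_i^\top A^jx=0$ for $i\in[p]$ and $0\le j<r_i$. On $\mathcal V$, we therefore have $c_i^\top\phi_i(A)x=c_i^\top A^{r_i}x$ for $i\in[p]$. It follows that $\mathcal V$, $K_0R$, and $\Gamma_\eta$ do not depend on the slopes, so retuning them cannot repair a failure of condition 3. See [4, Remark 1] and [5, Remark 2] for analogous observations on safety filters. •

## V. Numerical Example

We illustrate the argument on the system

$$\dot x_1=x_2,\qquad \dot x_2=u_1,\qquad \dot x_3=x_1+x_3+bu_2,$$

which is controllable for every $b\in\mathbb R$. We impose $|x_1|\le1$ through $c_1=-c_2=[1;0;0]$ and $d_1=d_2=1$. Both constraints have relative degree two, and we take $\phi_1(s)=\phi_2(s)=(s+1)(s+2)$.

Here $\ell_1=-\ell_2=[1;0]$, so $p=1$ and we may take $L_\perp=[0;1]$. Conditions 1 and 2 hold. The safe gains and their closed-loop matrices are

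$$K=\begin{bmatrix}2&3&0\\k_1&k_2&k_3\end{bmatrix},\qquad M=\begin{bmatrix}0&1&0\\-2&-3&0\\1-bk_1&-bk_2&1-bk_3\end{bmatrix}.$$

The first row of $M^2+3M+2I$ vanishes for all $k_1,k_2,k_3$, in agreement with (6). The subspace $\mathcal V$ is the $x_3$-axis, on which $M$ acts as multiplication by $1-bk_3$. By Lemma 2, a safe gain is stabilizing exactly when $bk_3>1$. With $T_\eta=[0;0;1]$, the pair in condition 3 is $(1,b)$, so a safe and stabilizing gain exists if and only if $b\ne0$.

## VI. Conclusions

We have given a short proof of the characterization in [6] of the stabilizing linear gains that globally satisfy affine HOCBF constraints for a linear system. The argument rests on the identity $c_i^\top\phi_i(A-BK)=0$, which makes a fixed subspace invariant and places every unstable eigenvector in it. This removes the independence lemma, the virtual inputs, and the normal form from the proof. Since the theorem is unchanged, the optimal and robust designs that [6] builds on it apply as before.
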